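# Causal Contextual Bandits with Adaptive Context and Unknown Dynamics: Tight Regret for Each Instance and a Sharp Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal contextual bandit with adaptive context, a first intervention determines the law of a context and a second intervention earns a reward. Madhavan et al. (2024) bound the simple regret by $\tilde O(\sqrt{\max\{\lambda,m_0/p_+\}/T})$ after a burn-in of $\tilde O(N\max_i m_i/p_+^3)$ rounds. We improve all three parts of this theorem with an algorithm that does not know the dynamics. We replace $\lambda$ by quantities that can be $\Omega(N)$ times smaller, remove $p_+$ from the rate, and shorten the burn-in to $\tilde O(N\max_i m_i/p_+)$. For every instance with parallel graphs and every budget above an explicit threshold, a refined form of our bound matches a local minimax lower bound up to logarithmic factors. We also show that the burn-in is sharp for bounded $m_i$. On one family, the minimax regret stays $\tilde\Omega(1)$ for $\tilde\Omega(N/p_+)$ rounds and then drops to $\tilde O(N^{-1/2})$.

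## 1 Introduction

In a causal bandit (Lattimore et al., 2016), one experiment reveals many variables and so carries information about many interventions. Madhavan, Maiti, Sinha and Barman (2024) chain two such problems. The learner performs one of $N$ interventions at a start state, moves to one of $k$ contexts according to an unknown matrix $P$, and intervenes again. Their main theorem states that the algorithm ConvExplore has

$$\mathrm{Regret}_T=O\left(\sqrt{\max\Big\{\lambda,\frac{m_0}{p_+}\Big\}\frac{\log (NT)}{T}}\right),\qquad \lambda=\min_f\max_a\Big(\sum_iP_{ai}\sqrt{\frac{m_i}{(P^\top f)_i}}\Big)^2, \tag{1}$$

once $T\ge T_0=\tilde O(N\max_i m_i/p_+^3)$. Here $m_i$ is the observational threshold of context $i$, $p_+$ is the least positive entry of $P$, and $f$ ranges over distributions on start interventions. They prove a matching lower bound for one deterministic $P$. We ask what the right rate is for other matrices, and what it costs not to know the matrix.

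**Motivating Example:** A platform sorts users into an $r\times r$ grid by region and age. An advertiser requests one region or one age group, receives a random user from it, and chooses an ad. Learning the best ad in every cell takes order $r^2/\varepsilon^2$ rounds, and this is what $\lambda$ measures. However, a random age group contains a random cell of *every* region. Studying a few lines of the grid closely, and more lines coarsely, ranks all requests in $\tilde O(r/\varepsilon^2)$ rounds. The shortcut depends on how the requests overlap, which the advertiser must also learn.

### 1.1 Our Contributions

**1.** We give an algorithm for unknown dynamics with regret $\tilde O(\sqrt{\gamma/T}+\rho_T+\sqrt{m_0/T})$ after $\tilde O(N\max_i m_i/p_+)$ rounds (Theorem 1). It allows hidden confounders. The first two terms never exceed $\sqrt{\lambda/T}$ and can be smaller by a factor $\Omega(\sqrt N)$.

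**2.** We identify the cost of unknown transitions. For a parallel start graph, the last term improves to a quantity $\tau_T\le\sqrt{m_0/T}$. All three terms are then necessary, up to logarithms, around *every* instance with parallel graphs (Theorem 2).

**3.** We show that a burn-in of $\tilde\Omega(N/p_+)$ is unavoidable (Theorem 3). Below it, unknown dynamics can be polynomially harder than known dynamics, even after allowing for the term $\sqrt{m_0/T}$.

### 1.2 Additional Related Work

| Description | Reference |
|---|---|
| One stage, parallel graph | Lattimore et al. (2016) |
| One stage, hidden confounders | Maiti et al. (2022) |
| Two stages, bound (1) | Madhavan et al. (2021, 2024) |
| Gap-dependent policy identification by experimental design | Wagenmaker and Jamieson (2022) |
| Tight simple regret for one target distribution of contexts | Shahverdikondori et al. (2026) |
| Best arm identification with an unknown post-action context law | Abouei et al. (2026) |
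| Two stages, unknown dynamics, bounds for each instance | **This paper** |

Our quantity $\lambda_a$ generalizes the allocation problem of Shahverdikondori et al. In their setting the target distribution is fixed, and an allocation that ignores rewards is optimal. Here the learner also chooses the target.

Several tools are borrowed. The upper bound uses multilevel Monte Carlo (Giles, 2008; for expected maxima, Giles and Goda, 2019), a doubly robust correction (Robins et al., 1994), and elimination by experimental design (Fiez et al., 2019). The lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019), the degree argument for OR of Nisan and Szegedy (1994), and a direct product argument in the style of Shaltiel (2003).

## 2 Notations and Preliminaries

**Causal Graphs:** Context $0$ is the start state and $[k]$ is the set of intermediate contexts. Each context has $n$ observed binary variables with a known semi-Markovian graph, in which no bidirected path joins a variable to one of its children. A graph is *parallel* if it has no edges among these variables, so that they are independent.

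**Interventions:** At each context the learner chooses one of $N=2n+1$ interventions, $do()$ or $do(X_j=\xi)$. It observes all $n$ variables and an outcome drawn from a fixed conditional law given them. The outcome is the next context at the start state, and a reward $R_i\in\{0,1\}$ at context $i\in[k]$. The *dynamics* are all mechanisms other than those of the rewards.

**Causal Observational Threshold:** Fix a context. Let $S_j$ be the c-component of $X_j$, and let $Z_j$ consist of $S_j$ and its observed parents. Put

$$q_j=|S_j|^{-2}\min_z\mathbb P(Z_j=z),\qquad m=\min\{h\in\{2,3,\dots\}:|\{j:q_j<1/h\}|\le h\}.$$

Write $m_i$ for the threshold of context $i$. Madhavan et al. take their threshold from Maiti et al. (2022), who use $(\min_z\mathbb P(Z_j=z))^{|S_j|}$ in place of $q_j$. That number is at most $q_j$, so our threshold is no larger, up to rounding. Madhavan et al. restate the definition with conditional probabilities; we follow the original. All versions agree on parallel graphs.

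**Transitions at Context 0:** Let $Q_a(x)$ be the law of the start variables under intervention $a$, and let $p(i\mid x)$ be the transition law. Then $P_{ai}=\sum_xQ_a(x)p(i\mid x)$, and $P_a$ denotes row $a$. Unreachable contexts are discarded. Let $p_{++}$ be the least positive value of $Q_a(x)p(i\mid x)$. A *frequency vector* $f$ is a distribution on start interventions, and $Q_f=\sum_af_aQ_a$.

**Simple Regret:** Let $v_i=\max_b\mathbb E[R_i\mid b]$ and $\mathrm{gap}_a(v)=\max_bP_bv-P_av$. After $T$ rounds the learner returns a policy $\hat\pi$, which names an intervention at every context. Its simple regret is

$$\mathrm{Regret}_T=\mathbb E\Big[\mathrm{gap}_{\hat\pi(0)}(v)+\sum_iP_{\hat\pi(0),i}\big(v_i-\mathbb E[R_i\mid\hat\pi(i)]\big)\Big]. \tag{2}$$

Throughout, $c$ and $C$ are positive absolute constants that may change between lines, and

$$L=\lceil\log_2(4kNT)\rceil,\qquad T_1=\frac{CLN\max_{i\in[k]}m_i}{p_+},\qquad T_2=\max\Big\{T_1,\frac{CL^2N}{p_{++}}\Big\}.$$

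## 3 Main Algorithm and its Analysis

Each step below uses at most $H=\lfloor T/6\rfloor$ rounds. Appendix A specifies the subroutines.

> **Algorithm 1: LevelExplore**
> 1. Run Pilot to obtain estimates $\hat P,\hat m$ and a frequency vector $\hat f$.
> 2. Run Session$(\hat f,H)$ to obtain a coarse estimate $\phi\in[0,1]^k$ of $v$.
> 3. Run Pilot again on fresh data, replacing $\hat P,\hat m,\hat f$.
> 4. Run Multilevel to obtain estimates $\hat V_a$ of $\hat P_av$.
> 5. Run Start to find a near-maximizer $\hat a$ of $\theta_a=\hat V_a+(P_a-\hat P_a)\phi-\sqrt{L\hat\lambda_a/T}$.
> 6. Run Session with the frequency vector attaining $\hat\lambda_{\hat a}$. Return $\hat a$ and the interventions that this session recommends.

Here $\hat\lambda_a$ is the quantity $\lambda_a$ below, computed from $\hat P$ and $\hat m$. The only unknown in $\theta_a$ is $P_a\phi$, so Step 5 is a one-stage causal bandit.

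Three parameters describe the regret.

**Comparing start interventions.** For strictly positive $f$, define

$$\gamma_a(f)=\max_{g\ge0,\;g\ne0}\frac{(P_ag)^2}{\sum_bf_b\max_iP_{bi}g_i^2/m_i},\qquad\gamma=\inf_f\max_a\gamma_a(f). \tag{3}$$

Exchanging the sum and the maximum in the denominator turns $\gamma$ into $\lambda$.

**Completing the policy.** Only the chosen start intervention needs good second interventions, and a slightly worse choice may be much cheaper to complete. Define

$$\lambda_a=\min_f\Big(\sum_{i:P_{ai}>0}P_{ai}\sqrt{\frac{m_i}{(P^\top f)_i}}\Big)^2,\qquad\rho_T=\max_{v\in[0,1]^k}\min_a\Big\{\mathrm{gap}_a(v)+\sqrt{\lambda_a/T}\Big\}.$$

**Learning the transitions.** Let $\mathrm{Var}_x(v)$ be the variance of $v_I$ for $I\sim p(\cdot\mid x)$. Define

$$\nu(A,v)=\inf_f\max_{a\in A}\sum_x\frac{Q_a(x)^2\,\mathrm{Var}_x(v)}{Q_f(x)},$$

$$\tau_T=\sup\big\{\varepsilon>0:\ \nu(\{a:\mathrm{gap}_a(v)\le\varepsilon\},v)>T\varepsilon^2\text{ for some }v\in[0,1]^k\big\},$$

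with $\sup\emptyset=0$.

**Proposition 1.** We have $\max\{2,\lambda/N\}\le\gamma\le\lambda$ and $\rho_T\le\max_a\sqrt{\lambda_a/T}\le\sqrt{\lambda/T}$. If the start graph is parallel, then $\tau_T\le\sqrt{m_0/T}$.

**Theorem 1.**

(a) For $T\ge T_1$, LevelExplore, given only the graphs and $T$, has

$$\mathrm{Regret}_T\le C\left(L^2\sqrt{\gamma/T}+\sqrt L\,\rho_T+\sqrt{Lm_0/T}\right).$$

(b) If the start graph is parallel and $T\ge T_2$, the last term can be replaced by $\tau_{cT/L^2}$.

(c) If $P$ and the $m_i$ are supplied, the last term can be dropped and the bound holds for every $T$.

When $\gamma$ is close to $\lambda$, part (a) has more logarithms than (1). This loss is avoidable: give a third of the budget to each algorithm and use the rest to compare their two policies. The result has the smaller of the two bounds, up to a constant.

**The gain over (1).** If the start variables are zero unless set, then $do()$ and the interventions $do(X_j=1)$ can have arbitrary rows. Realize the grid example this way, with $n=2r$ and all $m_i=m$, and let $do()$ duplicate one line.

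Averaging over the horizontal lines and applying Jensen's inequality gives $\lambda\ge mr^2$. For $f$ uniform on the $2r$ lines, those crossing a line $a$ contribute at least $\sum_{i\in a}g_i^2/(2r^2m)\ge(P_ag)^2/(2rm)$ to the denominator of (3). Hence $\gamma\le2mr$. Also $\lambda_a\le mr$ and $m_0\le2r$. The guarantee improves from $\tilde O(r\sqrt{m/T})$ to $\tilde O(\sqrt{rm/T})$.

**The third term.** Take the same kind of start state, with $k=2$ and $m_1=m_2=2$. If every row is $(\frac12,\frac12)$, then $\lambda=4$ and $\tau_T=\sqrt{(n+1)/(4T)}$ dominates. If the first entries of the $n+1$ rows are evenly spaced in $[\frac14,\frac34]$, then $\nu\le(1+2n\varepsilon)/4$ in the definition of $\tau_T$. In that case $\tau_T=O(T^{-1/2}+n/T)$, although $m_0=n$.

## 4 Analysis of the Lower Bound

**Theorem 2.** Fix any dynamics with parallel graphs, and any algorithm, which may depend on these dynamics.

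(a) If $T\ge T_1$, there are reward mechanisms for which $\mathrm{Regret}_T\ge cL^{-3}\big(\sqrt{\gamma/T}+\rho_T\big)$.

(b) If $T\ge T_2$, there are reward mechanisms and a transition law $p'$, with $|p'(i\mid x)-p(i\mid x)|\le p(i\mid x)\sqrt{N/(Tp_{++})}$ for all $i,x$, for which

$$\mathrm{Regret}_T\ge cL^{-3}\big(\sqrt{\gamma/T}+\rho_T\big)+c\,\tau_{216T}.$$

The parameters are those of the fixed dynamics.

Part (b) is a local minimax bound over a neighbourhood that shrinks like $T^{-1/2}$. It matches Theorem 1(b) up to logarithmic factors in the regret and the budget.

**Theorem 3.** For every large $r$ there is a family of instances with parallel graphs, $m_1=\dots=m_k=2$, $N=\tilde\Theta(r)$ and $p_+=\Theta(1/r)$, such that:

(a) in every member, $\gamma$, $\max_a\lambda_a$ and $m_0$ are $\tilde O(r)$;

(b) for every $T\le r^2$, every algorithm has regret at least $c(\log r)^{-5/2}$ on some member.

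On this family, known dynamics allow regret $\tilde O(\sqrt{r/T})$ at all budgets. With unknown dynamics, the minimax regret is $\tilde\Omega(1)$ at $T=r^2$. By Theorem 1(a) it is $\tilde O(r^{-1/2})$ at a budget only polylogarithmically larger.

## 5 Conclusions

The regret splits into the costs of comparing start interventions, completing one of them, and learning the transitions. Several questions remain. Our lower bounds cover parallel graphs only, and the logarithms are not optimized. We do not know whether the factor $\max_im_i$ in $T_1$ is needed. Finally, $T_2=\tilde O(T_1)$ when the start variables are deterministic unless set, but $T_2$ can be exponential in $n$ otherwise. For $T_1\le T<T_2$, our bounds match only up to the term $\sqrt{m_0/T}$.

## A Algorithms in Detail

**Local$(t)$** uses $t$ visits to one context with an outcome in $[0,1]$. It follows the scheme of Lattimore et al. and Maiti et al.

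1. Perform $do()$ on half of the visits. Let $\hat q_j$ be the empirical version of $q_j$, or $0$ if $2^{|Z_j|}>N$.
2. Let $\hat m$ be the least integer $h\ge2$ with $|\{j:\hat q_j<1/(2h)\}|\le h$.
3. Divide the other visits equally among the interventions on variables with $\hat q_j<1/(2\hat m)$. Estimate these, and $do()$, by sample means.
4. Estimate the remaining interventions by reweighting the observations of Step 1 with the empirical version of (8) below. Clip all estimates to $[0,1]$.

**Pilot** performs each start intervention $\lfloor H/N\rfloor$ times, followed by $do()$. It computes the empirical matrix $\hat P$, and each $\hat m_i$ as in Local. It then chooses $\hat f\ge1/(2N)$ and weights $W^a\ge0$ to minimize

$$\max_a\sum_b\frac1{\hat f_b}\Big(\sum_iW^a_{bi}\sqrt{\hat m_i/\hat P_{bi}}\Big)^2\quad\text{subject to}\quad\sum_bW^a_{bi}=\hat P_{ai}. \tag{4}$$

Only pairs with $\hat P_{bi}>0$ receive a weight.

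**Session$(f,h)$** draws $h$ start interventions independently from $f$. Put $\hat y=\hat P^\top f$. Let $t_i=\lfloor h\hat y_i/4\rfloor$ if $h\hat y_i\ge64L$, and $t_i=0$ otherwise. Run Local$(t_i)$ on the first $t_i$ visits to context $i$. Return its largest estimate $\hat v_i$ and recommend an intervention attaining it. If $t_i=0$ or the run is unfinished, return $0$ and recommend $do()$.

**Multilevel.** Let $J$ be the largest integer with $2^J\le H/(2L^2)$. One replicate does the following $2^{J-\ell}$ times at each level $\ell=1,\dots,J$.

1. Draw $b\sim\hat f$, and let $e_b$ be the point mass at $b$.
2. Obtain $\hat v$ from Session$(e_b,2^\ell)$ and $\hat v'$ from Session$(e_b,2^{\ell-1})$.
3. For every $a$, record $Y_a=\hat f_b^{-1}\sum_iW^a_{bi}(\hat v_i-\hat v'_i)$.

The replicate averages $Y_a$ within each level and adds the $J$ averages. The output $\hat V_a$ is a median of $L$ independent replicates. The cost is $\frac32LJ2^J\le H$.

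**Start** obtains two candidates, each with $\Theta(T)$ rounds. It then plays both $\Theta(T)$ times and keeps the one with the larger estimate of $\theta_a$. The first candidate maximizes the estimate of $\theta_a$ given by Local at the start state, with outcome $\phi_I$.

The second candidate comes from elimination.

1. Estimate $Q_a(x)$ and $p(i\mid x)$ by cycling through the start interventions. These estimates define $\hat\nu$.
2. Draw $\Theta(T)$ samples under $do()$. Let $\tilde Q_a$ be their empirical law after overwriting the coordinate that $a$ sets.
3. Let $A$ contain all start interventions, and run $L$ phases of $\Theta(T/L)$ rounds. In each phase:
   - Sample from the equal mixture $f$ of the uniform vector and a minimizer for $\hat\nu(A,\phi)$.
   - Estimate $P_a\phi$ by $\sum_x\tilde Q_a(x)\bar\phi(x)$, where $\bar\phi(x)$ is this phase's mean of $\phi_I$ at configuration $x$.
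   - Put $r_A=CL\sqrt{(\hat\nu(A,\phi)+1)/T}$. Remove from $A$ every $a$ whose estimated $\theta_a$ is more than $2r_A$ below the best in $A$.
4. Return any survivor.

## B Proof of Theorem 1

"With high probability" means with probability $1-O(1/T)$. Exceptional events add $O(1/T)$ to the regret, which the bound absorbs because $\gamma\ge2$. For the same reason we may assume $T\ge CL^4$.

Appendix C proves the following two lemmas.

**Lemma 1.** At a context with threshold $m$, with probability at least $1-4^{-L}$, all estimates of Local$(t)$ have error at most $C\sqrt{mL/t}$. With the same probability, an estimate $\hat m$ based on at least $CmL$ observations lies in $[m/4,m]$.

**Lemma 2.** If $T\ge T_1$, then with high probability both pilots are *good*, meaning $P/2\le\hat P\le2P$ and $m_i/4\le\hat m_i\le m_i$. Given good pilots, with high probability no run of Local in any session is unfinished.

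We may therefore analyze the process in which unfinished runs are completed with extra independent visits. Given a good pilot, Session$(f,h)$ with $y=P^\top f$ then satisfies

$$|\hat v_i-v_i|\le C\sqrt{m_iL/(hy_i)} \tag{5}$$

with probability at least $1-4^{-L}$, and hence also in root mean square. When $t_i=0$ this holds because the right side exceeds $1$. The same bound applies to the loss of the recommended intervention.

By Lemma 6 in Appendix D, a good pilot also gives $c\lambda_a\le\hat\lambda_a\le C\lambda_a$ and

$$\gamma_a(\hat f)\le C\gamma,\qquad\sum_b\frac{(B^a_b)^2}{\hat f_b}\le C\gamma,\quad\text{where }B^a_b=\sum_iW^a_{bi}\sqrt{m_i/P_{bi}}. \tag{6}$$

**Lemma 3.** With high probability, $|\hat V_a-\hat P_av|\le CL^2\sqrt{\gamma/T}$ for all $a$.

*Proof.* Condition on a good second pilot. Let $\mu_{bi\ell}$ be the mean of $\hat v_i$ in Session$(e_b,2^\ell)$, so $\mu_{bi0}=0$. At level $\ell$,

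$$\mathbb EY_a=\sum_{b,i}W^a_{bi}(\mu_{bi\ell}-\mu_{bi,\ell-1}).$$

A replicate thus has mean $\sum_{b,i}W^a_{bi}\mu_{biJ}$, while $\hat P_av=\sum_{b,i}W^a_{bi}v_i$. By (5), Cauchy–Schwarz and (6), its bias is at most $C\sqrt{L/2^J}\sum_bB^a_b\le C\sqrt{L\gamma/2^J}$.

Minkowski's inequality, applied conditionally on $b$, gives

$$\mathbb EY_a^2\le CL2^{-\ell}\sum_b(B_b^a)^2/\hat f_b\le CL\gamma2^{-\ell}.$$

Each level average therefore has variance at most $CL\gamma/2^J$, and a replicate has mean squared error at most $CL^4\gamma/T$. Its error exceeds four times the root of this bound with probability at most $1/16$. The median does so with probability at most $2^L16^{-L/2}=2^{-L}$. Take a union bound over $a$. ∎

The next lemma shows that $\tilde O(N/p_+)$ rounds suffice to make the interaction of transition errors and reward errors harmless.

**Lemma 4.** With high probability, for all $a$,

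$$\sum_iP_{ai}(v_i-\phi_i)^2\le C\gamma/N\qquad\text{and}\qquad|(\hat P_a-P_a)(v-\phi)|\le C\sqrt{L\gamma/T},$$

where $\hat P$ comes from the second pilot.

*Proof.* Let $y=P^\top\hat f$ for the first pilot. The denominator in (3) is at most $\sum_iy_ig_i^2/m_i$. Taking $g_i=P_{ai}m_i/y_i$ gives

$$\gamma_a(\hat f)\ge\sum_iP_{ai}^2m_i/y_i\ge p_+\sum_iP_{ai}m_i/y_i.$$

By (5) and (6), $s_a^2:=\sum_iP_{ai}(v_i-\phi_i)^2\le CL\gamma/(p_+T)\le C\gamma/N$.

The second $\hat P_a$ averages $\lfloor H/N\rfloor\ge L/p_+$ samples that are independent of $\phi$. On the support of $P_a$ we have $|v_i-\phi_i|\le s_a/\sqrt{p_+}$. Bernstein's inequality bounds the error by $Cs_a\sqrt{LN/T}$. ∎

Now

$$\theta_a+\sqrt{L\hat\lambda_a/T}-P_av=(\hat V_a-\hat P_av)+(\hat P_a-P_a)(v-\phi).$$

Compare any $a$ with the intervention attaining the minimum in the definition of $\rho_T$ for the true $v$. Lemmas 3 and 4 give

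$$\mathrm{gap}_a(v)+\sqrt{L\hat\lambda_a/T}\le\max_b\theta_b-\theta_a+\varepsilon_1,\qquad\varepsilon_1=C\big(L^2\sqrt{\gamma/T}+\sqrt L\rho_T\big). \tag{7}$$

**Lemma 5.** With high probability, $\max_b\theta_b-\theta_{\hat a}\le C\sqrt{Lm_0/T}$. Under the assumptions of Theorem 1(b), this difference is also at most $C(\tau_{T'}+\varepsilon_1)$, where $T'=cT/L^2$.

*Proof.* The final comparison loses at most $C\sqrt{L/T}$ against the better candidate. So Lemma 1 gives the first claim.

For the second, we use $T\ge T_2$. Chernoff bounds give the following with high probability:

- The estimates of $Q_a(x)$ and $p(i\mid x)$ are correct within constant factors. So is $\hat\nu$, since $\mathrm{Var}_x(\phi)=\min_z\sum_ip(i\mid x)(\phi_i-z)^2$.
- $\tilde Q_a\le2Q_a$. Here the overwritten samples have law $Q_a$ because the graph is parallel.
- A phase of length $h$ sees each $x$ at least $hQ_f(x)/2$ times.

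Replacing $Q_a$ by $\tilde Q_a$ in $P_a\phi$ costs at most $C\sqrt{L/T}$, by Hoeffding's inequality. Fix a phase and $a\in A$, and put $K=\sum_xQ_a(x)^2\mathrm{Var}_x(\phi)/Q_f(x)\le C\hat\nu(A,\phi)$. Given the configurations, the remaining error is a sum of independent centred terms of total variance at most $8K/h$. The term for an observation $(x,i)$ has size at most

$$\frac{4Q_a(x)}{hQ_f(x)}\sqrt{\frac{\mathrm{Var}_x(\phi)}{p(i\mid x)}}\le\frac{4\sqrt{K/h}}{\sqrt{hQ_f(x)p(i\mid x)}}\le C\sqrt{\frac K{hL}}.$$

By Bernstein's inequality, all errors are at most $r_A$ with high probability. A maximizer of $\theta$ therefore always survives, and every survivor is within $4r_A$ of it.

Mixing a design with the uniform vector makes $Q_a\le2NQ_f$. With Lemma 4 this gives

$$\nu(A,\phi)\le4\nu(A,v)+4N\max_as_a^2\le4\nu(A,v)+C\gamma.$$

Let $d_A=\max_{a\in A}\mathrm{gap}_a(v)$. The definition of $\tau$ gives $\nu(A,v)\le T'\max\{d_A,\tau_{T'}\}^2$. For a small enough constant in $T'$, it follows that

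$$4r_A\le\tfrac12\max\{d_A,\tau_{T'}\}+C\varepsilon_1.$$

By (7), the next active set $A'$ has $d_{A'}\le4r_A+\varepsilon_1$. Initially $d_A\le1$, and $2^{-L}\le1/T$. So the last phase has $4r_A\le C(\tau_{T'}+\varepsilon_1)$. ∎

By (5), Step 6 makes the sum in (2) at most $C\sqrt{L\hat\lambda_{\hat a}/T}$. The loss of the returned policy is thus at most a constant times the left side of (7) at $\hat a$. Lemma 5 proves (a) and (b).

For (c), take $\hat P=P$ and $\hat m=m$. Then $\theta$ is known and can be maximized exactly. Lemma 4 is not needed, and Lemma 3 uses no burn-in. ∎

## C Bounding the Probability of the Bad Event

**Proof of Lemma 1.** We use the following result of Tian and Pearl (2002). The c-factor $G$ of $S_j$ is a product of $|S_j|$ observational conditional probabilities, each involving only variables in $Z_j$. If $S_j$ contains no child of $X_j$, the law of the variables under $do(X_j=\xi)$ has density

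$$w(x)=\mathbf 1\{x_j=\xi\}\,\frac{G(x^{j\to0})+G(x^{j\to1})}{G(x)} \tag{8}$$

with respect to the observational law. Here $x^{j\to\xi}$ is $x$ with coordinate $j$ set to $\xi$. The formula extends from strictly positive models to any model with $q_j>0$, by continuity. Since $w$ depends only on $Z_j$ and has mean $1$, we have $w\le1/q_j$.

We may assume $t\ge CmL$, since the error bound is otherwise trivial. At most $nN$ configuration probabilities $u$ are estimated. By Bernstein's inequality, all satisfy $|\hat u-u|\le C(\sqrt{uL/t}+L/t)$ except with probability $4^{-L}/3$.

On this event, $q_j\ge1/m$ implies $2^{|Z_j|}\le m\le N$ and $\hat q_j\ge1/(2m)$. Hence $\hat m\le m$. Also, $q_j<1/(4\hat m)$ implies $\hat q_j\le\frac32q_j+\frac1{16m}<\frac1{2\hat m}$. At most $\hat m$ variables satisfy the last inequality, so $m\le4\hat m$.

Every variable handled by reweighting thus has $q_j\ge1/(4m)$. Its configuration probabilities, and their sums, have relative error at most $C|S_j|^{-1}\sqrt{mL/t}$. So the empirical weight satisfies $|\hat w-w|\le Cw\sqrt{mL/t}$ pointwise. The product of $w$ and the outcome has range and variance at most $4m$, and Bernstein's inequality gives error $C\sqrt{mL/t}$.

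At most $2m$ interventions are performed directly, and Hoeffding's inequality gives the same bound for them. Union bounds finish the proof. ∎

**Proof of Lemma 2.** Every positive entry of $P$ has expected count at least $CL\max_im_i$ in a pilot. Chernoff bounds give $P/2\le\hat P\le2P$ and at least $CLm_i$ visits to context $i$. Lemma 1 then controls $\hat m_i$.

In a session with $t_i>0$, we have $t_i\le hy_i/2$ and $hy_i\ge32L$. A run is therefore unfinished with probability at most $e^{-4L}$. There are at most $kT$ runs. ∎

## D Nature of the Optimization Problem

Program (4) is convex, since each summand is the square of a linear function divided by a linear function. The programs for $\lambda_a$ and $\nu$ are convex in $f$.

**Lemma 6.** For positive $f$,

$$\gamma_a(f)=\min\Big\{\sum_b\frac1{f_b}\Big(\sum_iW_{bi}\sqrt{m_i/P_{bi}}\Big)^2:\ W\ge0,\ \sum_bW_{bi}=P_{ai}\Big\},$$

where $W$ is supported on the positive entries of $P$. Consequently a good pilot satisfies (6) and $c\lambda_a\le\hat\lambda_a\le C\lambda_a$.

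*Proof.* This is a feasible convex quadratic program, so strong duality holds. Give constraint $i$ the multiplier $2g_i$. If $\sum_iW_{bi}\sqrt{m_i/P_{bi}}=B$, the largest value of $\sum_ig_iW_{bi}$ is $B\max_ig_i\sqrt{P_{bi}/m_i}$, with the maximum over the support of $P_b$. Minimizing over $B\ge0$ gives the dual objective

$$2P_ag-\sum_bf_b\max_iP_{bi}(g_i)_+^2/m_i.$$

We may take $g\ge0$, and optimizing its scale gives (3).

Changing the entries of $P$ and $m$ by constant factors changes (3), $B^a_b$ and the objective of $\lambda_a$ by constant factors. Mixing $f$ with the uniform vector at most doubles $\gamma_a(f)$. The consequences follow. ∎

**Proof of Proposition 1.** Taking $g=\mathbf 1$ shows $\gamma\ge2$. With $y=P^\top f$,

$$\Big(\sum_iP_{ai}\sqrt{m_i/y_i}\Big)^2=\max_g\frac{(P_ag)^2}{\max_i\sum_bf_bP_{bi}g_i^2/m_i}.$$

For nonnegative arrays, $\max_i\sum_b\le\sum_b\max_i\le N\max_i\sum_b$. Hence $\lambda/N\le\gamma\le\lambda$. Choosing an $a$ with zero gap bounds $\rho_T$.

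In a parallel start graph, at most $m_0$ interventions set a value whose probability is below $1/m_0$. Give each of them frequency $1/(2m_0)$ and give the rest to $do()$. Then $Q_a\le2m_0Q_f$ for all $a$, so $\nu\le m_0/2$. ∎

## E Lower Bounds

Let $\mathfrak R$ be the minimax regret over reward mechanisms for the fixed dynamics. Let $T_b$ count the plays of start intervention $b$, and let $n_i$ count the visits to context $i$.

### E.1 Hard rewards at one context

Consider a parallel context with threshold $m$. We define a number $s\ge2$ with $m/3\le s\le m$, a *cell* $j(X)\in\{0,\dots,s\}$, and constants $\beta_j\in[1,2]$.

- If $m\le4$, take $s=2$, $j(X)=1+X_1$ and $\beta_j=1$.
- If $m\ge5$, take $s=\lfloor(m-1)/2\rfloor$ variables with $q_j<1/(m-1)$. They exist by minimality of $m$, and $\sum_jq_j\le1/2$. The cell is $j$ if the $j$th of them is the only one at its rare value, and $0$ otherwise. Put $\beta_j=\prod_{l\ne j}(1-q_l)^{-1}$.

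For $h\in[\frac14,\frac12]$ and $\eta\in[0,\frac18]^s$, the mechanism $(h,\eta)$ has mean reward $h+\beta_j\eta_j$ in cell $j\ge1$ and $h$ in cell $0$.

Each intervention then has mean $h+\sum_j\alpha_j\eta_j$ with $\alpha\ge0$ and $\sum_j\alpha_j\le1$, and every unit vector occurs as some $\alpha$. This is clear when $m\le4$. When $m\ge5$, setting variable $l$ to its rare value gives $e_l$. Setting it to its common value gives $\alpha_l=0$ and $\alpha_j=q_j/(1-q_l)$ for $j\ne l$. Every other intervention gives $\alpha_j=q_j$.

The value of the context is therefore $h+\max_j\eta_j$. For a reward in cell $j$, the $\chi^2$ and KL divergences between $(h,\eta)$ and $(h,0)$ are at most $22\eta_j^2$ in either direction.

We use three classical facts about polynomials of degree at most $D$ (DeVore and Lorentz, 1993).

- *Markov's inequality:* on $[0,1]$, $\|u'\|_\infty\le2D^2\|u\|_\infty$.
- *Bernstein's theorem:* on $[0,1]$, the function $|x-\frac12|$ is at uniform distance at least $c/D$ from these polynomials.
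- *Duality:* if a continuous $F$ on a compact interval is at distance $d>0$ from a subspace, some signed measure of total variation $1$ annihilates the subspace and integrates $F$ to $d$.

**Lemma 7.** For integers $D\ge1$ and $t\ge m$, there are priors $\Pi^0_t,\Pi^1_t$ on mechanisms such that:

1. the value $v$ always satisfies $|v-\frac12|\le D^{-1}\sqrt{m/t}$;
2. its mean is $\frac12$ under $\Pi^0_t$ and at least $\frac12+cD^{-2}\sqrt{m/t}$ under $\Pi^1_t$;
3. for every adaptive strategy making at most $t$ visits, the two transcript laws are within $C4^{-D}$ in total variation.

*Proof.* Put $K=8D^2$. We define a law of $\eta$ for each $x\in[0,1]$, and write $F(x)=\mathbb E_x\max_j\eta_j$.

*Case $s<K$.* Let $\Delta=\sqrt{s/t}/(8D)$ and $\eta=\Delta(x,1-x,0,\dots,0)$. By Bernstein's theorem, $F$ is at distance at least $c\Delta/D$ from the polynomials of degree at most $D$.

*Case $s\ge K$.* Let $\Delta=\sqrt{s/t}/(8K)$, and let the $\eta_j/\Delta$ be independent Bernoulli$(xK/s)$. Then $0\le F\le\Delta$, $F(0)=0$ and $F(1/K)\ge(1-1/e)\Delta$. A polynomial within $\Delta/8$ of $F$ would rise by more than $0.38\Delta$ on $[0,1/K]$. Markov's inequality allows only $9\Delta/32$. So the distance is at least $\Delta/8$.

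In both cases, duality gives probability measures $\zeta_0,\zeta_1$ with equal moments up to order $D$ and $\int F\,d(\zeta_1-\zeta_0)\ge cD^{-2}\sqrt{m/t}$. The two priors draw $x$ from $\zeta_0$ and $\zeta_1$ respectively, and both use $h=\frac12-\int F\,d\zeta_0$. This proves items 1 and 2.

Let $\Lambda(x)$ be the likelihood ratio of the transcript given $x$, relative to $(h,0)$. It is a polynomial in $x$. We claim that under $(h,0)$, $\mathbb E|\Lambda(z)|\le C$ for complex $z$ with $|z|=4$. Cauchy's formula then bounds the expected modulus of the $l$th coefficient by $C4^{-l}$. The terms with $l\le D$ cancel between the priors, which proves item 3.

In the first case, each visit multiplies $\mathbb E|\Lambda(z)|^2$ by at most $1+22(5\Delta)^2$. The claim follows from $t\Delta^2\le1/8$.

In the second case, $\Lambda(z)=\prod_j\big(1+\frac{zK}s(\ell_j-1)\big)$, where $\ell_j$ is the likelihood ratio of $\eta_j=\Delta$ to $\eta_j=0$. Define

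$$\psi(\ell)=\begin{cases}|\ell-1|&\text{if }|\ell-1|\ge1/K,\\ \frac K2(\ell-1)^2+\frac1{2K}&\text{otherwise.}\end{cases}$$

Then $\psi(\ell)\ge|\ell-1|$ and $\psi'$ is $K$-Lipschitz. An observation in cell $j$ multiplies $\ell_j$ by a factor that is at least $\frac12$, has mean $1$, and has variance at most $22\Delta^2$. So the expected increase of $\psi(\ell_j)$ is zero if $\ell_j\ge4$, and at most $176K\Delta^2$ otherwise.

The product $\prod_j(1+\frac{4K}s\psi(\ell_j))$ dominates $|\Lambda(z)|$ and starts below $e^2$. Each visit multiplies its expectation by at most $1+704K^2\Delta^2/s=1+11/t$. This proves the claim. ∎

### E.2 A baseline bound

Define $\kappa=\min_f\max_a\sum_iP_{ai}^2m_i/(P^\top f)_i$ and $\sigma=\sqrt{\kappa/T}$. Cauchy–Schwarz gives $\kappa\ge2$.

**Lemma 8.** If $T\ge T_1$, then $\mathfrak R\ge c\sigma$.

*Proof.* Run the algorithm with all mechanisms equal to $(\frac12,0)$. Let $f$ be the average of its expected frequencies and the uniform vector, and put $y=P^\top f$. Then $\mathbb En_i\le2Ty_i$ and $Ty_i\ge m_i$. Choose $a$ with $K=\sum_iP_{ai}^2m_i/y_i\ge\kappa$, and set

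$$\Delta_i=\frac{P_{ai}m_i}{40\,y_i\sqrt{KT}}\le\frac1{40}.$$

Give context $i$ the mechanism $(\frac12,\Delta_ie_{U_i})$, with independent uniform $U_i\in[s_i]$. Averaged over $U$, the KL divergence of the original run from the new one is at most $\sum_i22\Delta_i^2\,\mathbb En_i/s_i\le132/1600$. By Pinsker's inequality, the average total variation is at most $\frac14$.

Put $\varepsilon=\max_bP_b\Delta\ge\sigma/40$. The optimal value is $\frac12+\varepsilon$. A fixed policy has value in $[\frac12,\frac12+\varepsilon]$, with average over $U$ at most $\frac12+\frac\varepsilon2$. The average regret is therefore at least $\varepsilon/4$. ∎

The next two subsections share some notation. Mix a minimizer for $\kappa$ equally with the uniform vector to get $f^\circ$, and put $y^\circ=P^\top f^\circ$. Then

$$Ty_i^\circ\ge Lm_i,\qquad\sum_iP_{ai}^2m_i/y_i^\circ\le2\kappa\quad\text{for all }a. \tag{9}$$

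Let $\mathcal T_i$ be the set of powers of two in $[Ty_i^\circ,4T)$, so $|\mathcal T_i|\le L$. Both constructions draw independent uniform *scales* $t_i\in\mathcal T_i$. Let $\lceil z\rceil_2$ be the least power of two that is at least $\min\{z,2T\}$.

Finally, let $\mathcal V$ be the event that $n_i\le2\sum_bT_bP_{bi}+L$ for all $i$. The process $\exp(n_i-(e-1)\sum_bT_bP_{bi})$ is a supermartingale over rounds. Hence $\mathbb P(\mathcal V)\ge1-ke^{-L}\ge\frac78$.

### E.3 The cost of comparing

**Lemma 9.** If $T\ge T_1$, then $\mathfrak R\ge cL^{-3}\sqrt{\gamma/T}-C\sigma$.

*Proof.* Put $I_b(g)=\max_iP_{bi}g_i^2/m_i$ and $\mathcal G=\{g\ge0:\max_aP_ag=1\}$, a compact set. By (3), $1/\gamma=\max_f\min_{g\in\mathcal G}\sum_bf_bI_b(g)$. The minimax theorem gives a random $g\in\mathcal G$ with $\mathbb EI_b(g)\le1/\gamma$ for all $b$.

Use Lemma 7 with $D=L$. The null prior $\mathbb P_0$ draws the mechanism of each context $i$ independently from $\Pi^0_{t_i}$. It does not depend on $g$.

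By Markov's inequality for random variables, with probability at least $\frac58$ the following all hold:

$$\sum_bf_b^\circ I_b(g)\le8/\gamma,\qquad\sum_bT_bI_b(g)\le8T/\gamma,\qquad\mathcal V.$$

Put $z_i=8Tm_i/(\gamma g_i^2)$, which may be infinite, and $t_i^g=\lceil4z_i\rceil_2$. The first condition gives $z_i\ge Ty_i^\circ\ge L$, so $t_i^g\in\mathcal T_i$. The other two give $n_i\le3z_i$, and so $n_i<t_i^g$. We can therefore fix a $g$ satisfying the first condition for which the event $G=\{n_i<t_i^g\text{ for all }i\}$ has $\mathbb P_0(G)\ge\frac12$.

The alternative prior $\mathbb P_1$ differs only in using $\Pi^1_{t_i}$ when $t_i=t_i^g$. Choose $a$ with $P_ag=1$. Since $t_i^g\le8z_i$, Lemma 7 gives

$$\mathbb E_1P_av\ge\tfrac12+\varepsilon,\qquad\varepsilon=cL^{-3}\sqrt{\gamma/T}.$$

Under either prior the $v_i$ are independent. Item 1 of Lemma 7, (9) and Hoeffding's lemma give

$$\mathbb E\max_b|P_bv-\mathbb EP_bv|\le C\sigma. \tag{10}$$

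Append one round in which $\hat\pi$ is played, with reward $R'$. Stop the experiment before any context $i$ exceeds $t_i^g$ visits. The stopped transcript determines $\mathbf 1_G$ and $R'\mathbf 1_G$.

Now change the prior one context at a time. The rest of the experiment acts as an adaptive strategy at the changed context. So the two laws of the stopped transcript are within $Ck4^{-L}\le C\sigma$. Hence $\mathbb P_1(G)\ge\frac12-C\sigma$, and by (10),

$$\mathbb E_1[(R'-\tfrac12)\mathbf 1_G]\le\mathbb E_0\max_b|P_bv-\tfrac12|+C\sigma\le C\sigma.$$

The loss of a policy is nonnegative, and the optimal value is at least $P_av$. Using (10) again, the Bayes regret under $\mathbb P_1$ is at least

$$\mathbb E_1[(P_av-R')\mathbf 1_G]\ge\varepsilon\,\mathbb P_1(G)-C\sigma\ge\varepsilon/2-C\sigma.\qquad∎$$

### E.4 The cost of completing

**Lemma 10.** If $T\ge T_1$, then $\mathfrak R\ge cL^{-3/2}\rho_T-C\sigma$.

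*Proof.* Let $v^\circ$ attain $\rho_T$. Put $v_i=(3+v_i^\circ)/8$ and $\Delta_i=\sqrt{m_i/t_i}/80$. Give context $i$ the mechanism $(v_i-\Delta_i,\Delta_ie_{U_i})$ with independent uniform $U_i$. Its value is $v_i$.

Reveal the scales to the learner. The likelihood factorizes over contexts, so the posterior of $U_i$ depends only on the history at $i$. Call $i$ *lucky* if, after one of its first $t_i$ visits, this posterior gives some index mass above $\frac34$. If $i$ is not lucky and $n_i\le t_i$, every intervention at $i$ has posterior expected loss at least $\Delta_i/4$.

*Luck at one context.* Consider a strategy that makes at most $t_i$ visits and, on becoming lucky, stops and names the favoured index. Let $u$ be the probability that it names one. It is correct with probability at least $3u/4$.

As in Lemma 8, its transcript is on average within $\delta=\sqrt{33}/80$ of the transcript under $\eta=0$. Under $\eta=0$ it names an index with probability at most $u+\delta$, independently of $U_i$. Thus $3u/4\le(u+\delta)/2+\delta$, which gives $u\le6\delta<\frac12$.

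*Luck at many contexts.* Let $\Psi_i$ be the largest probability, over continuations of the current history at $i$, that $i$ is or becomes lucky. Initially $\Psi_i\le\frac12$. A visit to $i$ does not increase $\Psi_i$ in conditional expectation and leaves the other $\Psi_l$ unchanged. So for $\omega_i\ge0$, the product $\prod_i(1+(e^{\omega_i}-1)\Psi_i)$ is a supermartingale. Given the scales, this yields

$$\mathbb E\exp\Big(\sum_i\omega_i\big(\mathbf 1\{i\text{ lucky}\}-\tfrac12\big)\Big)\le\exp\Big(\sum_i\omega_i^2/8\Big). \tag{11}$$

*The budget.* For each $b$, let $y^b$ minimize $\sum_iP_{bi}\sqrt{m_i/y_i}$ over vectors $y=y^\circ+P^\top f$. Put $w_{bi}=P_{bi}\sqrt{m_i/y_i^b}$ and $\Phi_b=\sum_iw_{bi}$. Then $\Phi_b\ge\sqrt{\lambda_b/2}$, and $\sum_iw_{bi}^2\le2\kappa$ by (9). First-order optimality gives $\sum_iw_{bi}y_i/y_i^b\le\Phi_b$ for every feasible $y$.

On $\mathcal V$, we have $n_i\le2Ty_i$ for the feasible $y$ built from the realized frequencies. Put $t_{bi}=\lceil8LTy_i^b\rceil_2\in\mathcal T_i$. Since $n_i\le T$, the inequality $n_i>t_{bi}$ implies $n_i>8LTy_i^b$. Therefore, on $\mathcal V$,

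$$\sum_iw_{bi}\mathbf 1\{n_i>t_{bi}\}\le\frac{\Phi_b}{4L}. \tag{12}$$

*Conclusion.* Write

$$\sum_{i:t_i=t_{bi}}w_{bi}\mathbf 1\{i\text{ not lucky}\}=\frac12\sum_{i:t_i=t_{bi}}w_{bi}-\sum_{i:t_i=t_{bi}}w_{bi}\big(\mathbf 1\{i\text{ lucky}\}-\tfrac12\big).$$

The first term on the right has mean at least $\Phi_b/(2L)$. Apply Hoeffding's lemma to it and (11) to the second term, and take the maximum over $b$. This shows that the left side is at least $\Phi_b/(2L)-\Xi$ for all $b$, where $\Xi\ge0$ and $\mathbb E\Xi\le C\sqrt{\kappa L}$.

When $t_i=t_{bi}$, we have $P_{bi}\Delta_i\ge cw_{bi}/\sqrt{LT}$. By (2) and (12), on $\mathcal V$ any policy starting with $b$ has posterior expected loss at least

$$\frac{\mathrm{gap}_b(v^\circ)}8+\frac c{\sqrt{LT}}\Big(\frac{\Phi_b}{4L}-\Xi\Big)\ge cL^{-3/2}\rho_T-\frac{C\,\Xi}{\sqrt{LT}}.$$

Take expectations. ∎

### E.5 Proof of Theorem 2

Lemma 8 gives $\sigma\le C\mathfrak R$. Substituting this into Lemmas 9 and 10 proves (a).

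For (b), it remains to obtain the term $c\,\tau_{216T}$. Take $\varepsilon$ and $v$ such that $A=\{a:\mathrm{gap}_a(v)\le\varepsilon\}$ has $\nu(A,v)>216T\varepsilon^2$. Let the reward at context $i$ be Bernoulli$(v_i)$ regardless of the variables.

Let $f$ be the average of three vectors: the algorithm's expected frequencies, the law of $\hat\pi(0)$, and the uniform vector. Some $a\in A$ has

$$K=\sum_xQ_a(x)^2\,\mathrm{Var}_x(v)/Q_f(x)>216T\varepsilon^2.$$

If $K<9$, then $\varepsilon<T^{-1/2}$ and Lemma 8 already gives regret $c\varepsilon$. Otherwise, for every reachable $x$, set

$$p'(i\mid x)=p(i\mid x)(1+u_{xi}),\qquad u_{xi}=\frac{3\varepsilon}K\,\frac{Q_a(x)}{Q_f(x)}\Big(v_i-\sum_lp(l\mid x)v_l\Big).$$

Then $\sum_{x,i}Q_f(x)p(i\mid x)u_{xi}^2=9\varepsilon^2/K<1/(24T)$. Each positive weight in this sum is at least $p_{++}/(3N)$. So $u_{xi}^2\le N/(8Tp_{++})\le\frac14$ on the support, and $p'$ is a transition law in the stated neighbourhood.

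Since $-\ln(1+u)\le-u+u^2$ for $|u|\le\frac12$, the KL divergence of the run under $p$ from the run under $p'$ is at most $3T/(24T)=\frac18$. Their total variation is at most $\frac14$.

The perturbation raises $P_bv$ by

$$\delta_b=\frac{3\varepsilon}K\sum_x\frac{Q_b(x)Q_a(x)\mathrm{Var}_x(v)}{Q_f(x)}\ge0,$$

and $\delta_a=3\varepsilon$. Under $p$, the law of $\hat\pi(0)$ is at most $3f$, so $\mathbb E\delta_{\hat\pi(0)}\le9\varepsilon/(4K)\le\varepsilon/4$. The event $\delta_{\hat\pi(0)}\le\varepsilon$ thus has probability at least $\frac34$ under $p$, and at least $\frac12$ under $p'$. On this event, $a$ beats $\hat\pi(0)$ by at least $\varepsilon$ under $p'$. The regret is at least $\varepsilon/2$. ∎

### E.6 Proof of Theorem 3

The construction hides how often each context is covered by the interventions that would allow subsampling. Let $D=\lceil10\ln r\rceil$, $K=D^4$ and $x_0=1/(8D^2)$.

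**Two laws for a context.** On $[x_0,1]$, the constant $1$ is at distance at least $\frac12$ from the span of $x,\dots,x^D$. Otherwise some polynomial $u$ of degree at most $D$ has $u(0)=1$ and $|u|<\frac12$ on $[x_0,1]$. Markov's inequality would then give $M\le\frac12+2D^2x_0M=\frac12+M/4$ for $M=\max_{[0,1]}|u|\ge1$, which is false.

By duality, there is a signed measure $\zeta$ on $[x_0,1]$ of total variation $1$ that annihilates $x,\dots,x^D$ and has $\int d\zeta\ge\frac12$.

A context has a *bias* $x\sim|\zeta|$ and a *type* in $\{0,1\}$. In an *ordinary* context, the type is an independent fair bit. In a *special* context, the type is $1$ exactly when $x$ lies in the positive part of $\zeta$, which has probability at least $\frac34$. The variables of the context are independent fair bits, so $m=2$. Its mechanism is drawn from $\Pi^0_D$ or $\Pi^1_D$ according to its type, using Lemma 7 with $t=D$.

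For each type, the two joint laws of bias and type differ by $\pm\zeta/2$. Consider $D$ flips of a coin with bias $x$. A pattern with $l\ge1$ heads has probability $x^l(1-x)^{D-l}$, which $\zeta$ annihilates. This gives the following property.

> (★) The $D$ flips have the same law in ordinary and special contexts. Given any pattern containing a head, so does the type.

**The instances.** There are $r^2$ contexts $(a,j)$ and a sink with fair variables and reward $0$. Choose $a^*\in[r]$ uniformly. Draw the contexts independently, special in row $a^*$ and ordinary elsewhere.

There are $n=r+Kr$ start variables, all zero unless set. Setting one to $1$ selects one of $r$ *targets* or one of $Kr$ *helpers*. All other interventions lead to the sink.

- Target $a$ leads to a uniform context in row $a$.
- For each helper $b$ and row $a$, draw once a uniform column $J_{ab}$ and a flip with the bias of $(a,J_{ab})$. If the flip is a head, *link* $b$ to that context.
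- When played, helper $b$ leads to the sink with probability $\frac12$. Otherwise it picks a uniform row $a$, and leads to $(a,J_{ab})$ if linked to it and to the sink if not.

Thus $\frac1{2r}\le p_+\le\frac1r$. The number of helpers linked to a given context is binomial with mean at least $D^2/8$. Two given helpers share more than $D$ linked contexts with probability at most $1/D!$. So with probability $1-o(1)$, every context $(a,j)$ has at least two links and no two helpers share more than $D$. The family consists of the instances with these two properties.

**Proof of (a).** We have $m_0\le n$. Playing $a$ itself shows $\lambda_a\le2(r+1)$.

Let $I(g)$ be the denominator of (3) for $f$ uniform on the helpers. Each start intervention $a$ reaches a set $S$ of at most $r$ contexts other than the sink, each with probability at most $1/r$. Assign each context in $S$ to a linked helper other than $a$. No helper is used more than $D$ times, so

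$$I(g)\ge\frac{\sum_{i\in S}g_i^2}{4KDr^2}\ge\frac{\big(\sum_{i\in S}P_{ai}g_i\big)^2}{4KDr}.$$

Also $I(g)\ge g_{\rm sink}^2/4$. Mixing $f$ with the uniform vector gives $\gamma\le CKDr$.

**Proof of (b).** By Lemma 7 and Hoeffding's inequality, with probability $1-o(1)$ target $a^*$ beats every other start intervention by at least $cD^{-5/2}$. It remains to show that the learner misses $a^*$ with constant probability.

Generate $J_{ab}$ and its flip only when the pair $(a,b)$ first arises. Let $G$ be the event that $\hat\pi(0)\ne a^*$ and that each context in row $a^*$ uses at most $D$ flips and receives at most $D$ visits through its target.

First suppose that all rows are ordinary. Then $a^*$ is independent of the run. Since $T\le r^2$, with probability at least $\frac34-\frac1r$ it is played at most $4r$ times and is not returned. Its first $4r$ plays visit a given context more than $D$ times with probability at most $4^D/D!$. Each round uses a new flip of a given context with conditional probability at most $1/r^2$, so more than $D$ are used with probability at most $1/D!$. Hence $\mathbb P(G)\ge\frac34-o(1)$.

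Now make the contexts of row $a^*$ special, one at a time. Stop the run just before either limit in $G$ is exceeded, and draw the first $D$ flips of the changed context in advance.

If these flips contain a head, (★) shows that the stopped run has the same conditional law before and after the change. If they are all tails, no helper reaches the context during the stopped run, so it receives at most $D$ visits. Its mechanism is then a mixture of $\Pi_D^0$ and $\Pi_D^1$ under both laws, and Lemma 7 bounds the total variation by $C4^{-D}$.

The $r$ changes alter $\mathbb P(G)$ by at most $Cr4^{-D}=o(1)$. So with probability at least $\frac34-o(1)$, the instance belongs to the family and the learner loses at least $cD^{-5/2}$. Some member therefore has regret at least $c(\log r)^{-5/2}$. ∎
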